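# A DIRECT PROOF OF WEIGHTED CKP INEQUALITIES FOR RÉNYI DIVERGENCE POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Pinsker-type inequalities of Bobkov and Duggal for Rényi divergence powers of order $\alpha>1$ are derived from Taylor's formula and Hölder's inequality. A truncation and explicit test densities then give their two-sided estimate for the best constant in the associated bound on integrals of centered functions. No dual description of the divergence is needed, and for $1<\alpha\le 2$ the constants are improved.

Contents:

1. Introduction
2. Bounds in terms of Rényi divergence powers
3. Transport-entropy inequalities
4. Taylor's formula for the divergence
5. Proof of Theorems 2.1–2.2
6. Proof of Theorem 2.3
7. Remarks on the constants

## 1. Introduction

Fix a probability space $(E,\mathcal E,\mu)$. Given a probability measure $\nu$ with density $f=d\nu/d\mu$ and a measurable weight $w\ge0$, consider the weighted total variation distance and the relative entropy,

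$$
\|w(\nu-\mu)\|_{\rm TV}=\int w\,|f-1|\,d\mu,\qquad D=\int f\log f\,d\mu .
$$

For $w=1$, the first quantity is at most $\sqrt{2D}$, by the Csiszár–Kullback–Pinsker (CKP) inequality. Bolley and Villani [B-V] extended this to general weights by proving

$$
\|w(\nu-\mu)\|_{\rm TV}\le\Big(1+\log\int e^{w^2}d\mu\Big)^{1/2}\sqrt{2D}. \tag{1.1}
$$

When $w$ has only finitely many moments, (1.1) gives no information. Bobkov and Duggal [B-Du] treated such weights by replacing $D$ with the Rényi divergence power, or Tsallis distance,

$$
T_\alpha=T_\alpha(\nu\|\mu)=\frac1{\alpha-1}\Big[\int f^\alpha\,d\mu-1\Big],\qquad \alpha>1 .
$$

Their bound of order $\sqrt{T_\alpha}$ rests on a two-sided estimate going back to Bobkov and Ding [B-Di]. The proof passes through a dual description of $T_\alpha$, obtained by constructing and identifying the maximizer of a concave functional. The dual condition is then analyzed over a one-parameter family of functions.

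This note gives a direct proof of the three main theorems of [B-Du]. All the upper bounds come from one integral formula for $T_\alpha$, and the lower bounds come from substituting explicit densities.

## 2. Bounds in Terms of Rényi Divergence Powers

Throughout, $\alpha>1$, $\beta=\frac{\alpha}{\alpha-1}$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. We consider only measures $\nu\ll\mu$ with $T_\alpha<\infty$, since otherwise there is nothing to prove. The theorems are numbered as in [B-Du].

**Theorem 2.1.** *For $1<\alpha\le2$,*

$$
\|w(\nu-\mu)\|_{\rm TV}\le 2\,\|w\|_\beta\,\max\big\{\sqrt{T_\alpha},\,T_\alpha^{1/\alpha}\big\}. \tag{2.1}
$$

*For $\alpha\ge2$,*

$$
\|w(\nu-\mu)\|_{\rm TV}\le(\alpha-1)^{1/\alpha}\,\|w\|_\beta\,T_\alpha^{1/\alpha}. \tag{2.2}
$$

The next bound has the order $\sqrt{T_\alpha}$ for large values of the divergence as well.

**Theorem 2.2.** *For $1<\alpha\le2$,*

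$$
\|w(\nu-\mu)\|_{\rm TV}\le\sqrt{2/\alpha}\ \|w\|_{2\beta-2}\,\sqrt{T_\alpha}. \tag{2.3}
$$

*For $\alpha\ge2$,*

$$
\|w(\nu-\mu)\|_{\rm TV}\le\|w\|_2\,\sqrt{T_\alpha}. \tag{2.4}
$$

Now let $u\in L^1(\mu)$ satisfy $\int u\,d\mu=0$. Denote by $K\in[0,\infty]$ the best constant such that

$$
\Big|\int u\,d\nu\Big|\le K\sqrt{T_\alpha(\nu\|\mu)} \tag{2.5}
$$

for all $\nu$ for which the integral exists. For $\beta\ge2$, define $K_\beta\in[0,\infty]$ by

$$
K_\beta^{2\beta-2}=\sup_{r>0}\Big[r^{\beta-2}\int_{|u|\ge r}|u|^\beta\,d\mu\Big]. \tag{2.6}
$$

**Theorem 2.3.** *a) For $1<\alpha\le2$,*

$$
\frac{K_\beta}{\sqrt{2(\beta-1)}}\le K\le 3K_\beta. \tag{2.7}
$$

*b) For $\alpha\ge2$,*

$$
\sqrt{2/\alpha}\ \|u\|_2\le K\le\|u\|_2. \tag{2.8}
$$

These statements contain those of [B-Du]. There, the numerical factors are $16/3$ in (2.1), $3^\alpha$ in (2.2), $4\beta^\beta$ in (2.3), and $2$ in (2.4). The relation (2.7) appears as $\frac14\beta^{-\beta}K_\beta\le K\le2\beta^\beta K_\beta$, and (2.8) is unchanged.

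The starting point of our argument is classical. Taylor's formula combined with Cauchy's inequality underlies the proof of (1.1) in [B-V], and the mixture $\frac23\mu+\frac13\nu$ used below is familiar from Kemperman's proof of the CKP inequality [K]. Gilardoni [G, Lemma 1 and Corollary 6] applied this method to power divergences and obtained (2.3) for $w=1$. Cáceres, Carrillo and Dolbeault [C-C-D] used the expansion together with Hölder's inequality to estimate $\|f-1\|_\alpha$ for $\alpha\le2$. Up to a constant, their estimate is the dual form of (5.3) below.

What we add is that a single weighted estimate of this kind, (5.1), gives both (2.1) and (2.3). After a truncation at a suitable level, it also gives the upper bound in (2.7). For the lower bound in (2.7), it is enough to test (2.5) on truncated extremizers of Hölder's inequality.

## 3. Transport-Entropy Inequalities

Before the proofs, we record the effect on the applications considered in [B-V] and [B-Du]. Let $\mu$ and $\nu$ be Borel probability measures on a separable metric space $(E,\rho)$. Fix $x_0\in E$ and put $M_q=(\int\rho(x,x_0)^q\,d\mu(x))^{1/q}$. For $p\ge1$, the Kantorovich distance $W_p$ with cost $\rho^p$ satisfies

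$$
W_p^p(\mu,\nu)\le2^{p-1}\,\|\rho(\cdot,x_0)^p\,(\nu-\mu)\|_{\rm TV}, \tag{3.1}
$$

see [V, Proposition 7.10]. All numerical factors in (2.1)–(2.4) are at most $2$, so the choice $w=\rho(\cdot,x_0)^p$ gives:

**Corollary 3.1.** *Let $p\ge1$. For $1<\alpha\le2$,*

$$
W_p(\mu,\nu)\le2M_{\beta p}\max\big\{T_\alpha^{\frac1{2p}},T_\alpha^{\frac1{\alpha p}}\big\},\qquad
W_p(\mu,\nu)\le2M_{(2\beta-2)p}\,T_\alpha^{\frac1{2p}} .
$$

*For $\alpha\ge2$,*

$$
W_p(\mu,\nu)\le2M_{\beta p}\,T_\alpha^{\frac1{\alpha p}},\qquad
W_p(\mu,\nu)\le2M_{2p}\,T_\alpha^{\frac1{2p}} .
$$

The factor $2^{1-1/p}$ coming from (3.1) is absent from [B-Du, Corollary 3.2], but it is needed. Indeed, on the line with $x_0=0$, $\mu=\frac12(\delta_{-1}+\delta_1)$ and $\nu=\delta_1$, we have $M_q=T_2=1$ and $W_p=2^{1-1/p}$.

## 4. Taylor's Formula for the Divergence

From now on, write

$$
T=T_\alpha,\qquad h=f-1,\qquad g=1+\frac h3=\frac{2+f}3 .
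$$

Note that $g$ is a strictly positive probability density.

**Lemma 4.1.** *If $1<\alpha\le2$, then*

$$
\int h^2g^{\alpha-2}\,d\mu\le\frac{2T}{\alpha}. \tag{4.1}
$$

*If $\alpha\ge2$, then*

$$
\int h^2\,d\mu\le T,\qquad\int|h|^\alpha\,d\mu\le(\alpha-1)\,T. \tag{4.2}
$$

**Proof.** Since $\int h\,d\mu=0$, we have $T=\int\varphi(h)\,d\mu$, where, by Taylor's formula,

$$
\varphi(t)=\frac{(1+t)^\alpha-1-\alpha t}{\alpha-1}=\alpha t^2\int_0^1(1-s)(1+st)^{\alpha-2}\,ds,\qquad t\ge-1. \tag{4.3}
$$

Let $\alpha\le2$. The function $x^{\alpha-2}$ is convex on $(0,\infty)$, and $2(1-s)\,ds$ is a probability measure on $(0,1)$ with mean $1/3$. By Jensen's inequality, $\varphi(t)\ge\frac\alpha2\,t^2(1+t/3)^{\alpha-2}$, which gives (4.1).

Let $\alpha\ge2$. Inserting $1+st\ge1-s$ in (4.3), we get $\varphi(t)\ge t^2$. In particular, $\varphi(t)\ge|t|^\alpha$ for $-1\le t\le0$. For $t\ge0$, inserting $1+st\ge st$ gives $\varphi(t)\ge t^\alpha/(\alpha-1)$. Both bounds in (4.2) follow. $\square$

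## 5. Proof of Theorems 2.1–2.2

**The case $\alpha\ge2$.** Apply (4.2) to the inequalities $\int w|h|\,d\mu\le\|w\|_\beta\|h\|_\alpha$ and $\int w|h|\,d\mu\le\|w\|_2\|h\|_2$. This gives (2.2) and (2.4).

**The case $1<\alpha\le2$.** By Cauchy's inequality and (4.1),

$$
\Big(\int w|h|\,d\mu\Big)^2\le\frac{2T}\alpha\int w^2g^{2-\alpha}\,d\mu. \tag{5.1}
$$

The last integrand is a geometric mean in two ways:

$$
w^2g^{2-\alpha}=\big(w^{2\beta-2}\big)^{\alpha-1}g^{2-\alpha}=\big(w^\beta\big)^{2/\beta}\big(g^\alpha\big)^{1-2/\beta}. \tag{5.2}
$$

Using the first form, Hölder's inequality and $\int g\,d\mu=1$, we obtain $\int w^2g^{2-\alpha}d\mu\le\|w\|_{2\beta-2}^2$. This proves (2.3).

To use the second form, define $R\ge1$ by

$$
R^2=1+\frac{\alpha-1}3\,T .
$$

By convexity, $\int g^\alpha d\mu\le\frac23+\frac13\int f^\alpha d\mu=R^2$. Hence (5.1) and Hölder's inequality give

$$
\int w|h|\,d\mu\le\sqrt{2T/\alpha}\ \|w\|_\beta\,R^{1-2/\beta}. \tag{5.3}
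$$

Since $R^2\le2\max\{1,T\}$ and $\frac12-\frac1\beta=\frac1\alpha-\frac12\in[0,\frac12]$, we have

$$
R^{1-2/\beta}\le\sqrt2\,\max\{1,T\}^{\frac1\alpha-\frac12},
$$

and (2.1) follows. $\square$

## 6. Proof of Theorem 2.3

For the upper bounds we use

$$
\Big|\int u\,d\nu\Big|=\Big|\int uh\,d\mu\Big|\le\int|u|\,|h|\,d\mu. \tag{6.1}
$$

The estimates on the last integral also show that $u\in L^1(\nu)$ whenever the stated upper bound on $K$ is finite. For the lower bounds we may assume that $K<\infty$.

**Part a), upper bound.** The cases $K_\beta=0$ and $K_\beta=\infty$ are trivial. Since $K_\beta$ is homogeneous of degree one in $u$, we may assume that $K_\beta=1$.

Truncate $u$ at the level $R$ from Section 5. By (2.6), the weight $w=|u|\,1_{\{|u|\ge R\}}$ satisfies $\|w\|_\beta\le R^{-(1-2/\beta)}$. The powers of $R$ in (5.3) therefore cancel, and

$$
\int_{|u|\ge R}|u|\,|h|\,d\mu\le\sqrt{2T}.
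$$

The integral over $\{|u|<R\}$ is at most $Rv$, where $v=\|h\|_1$. We have $v\le2$, and also $v^2\le2T/\alpha$ by (2.3) with $w=1$. Thus

$$
(Rv)^2=v^2+\frac{\alpha-1}3\,Tv^2\le\Big(\frac2\alpha+\frac{4(\alpha-1)}3\Big)T\le\frac73\,T,
$$

since the expression in brackets is convex in $\alpha$ and equals $2$ and $7/3$ at the endpoints of $[1,2]$. By (6.1), $K\le\sqrt2+\sqrt{7/3}<3$.

**Part a), lower bound.** Let $0<r<N$ be such that $A=\{r\le u\le N\}$ has positive measure. Put

$$
I=\int_Au^\beta\,d\mu,\qquad J=\int_Au^{\beta-1}\,d\mu,
$$

and let $\nu$ have the density $f=u^{\beta-1}1_A/J$. Then

$$
m=\int u\,d\nu=\frac IJ\ge r,\qquad\int f^\alpha\,d\mu=\frac I{J^\alpha}=m^\alpha I^{1-\alpha}.
$$

Since $T\le(\beta-1)\int f^\alpha d\mu$, the inequality (2.5) yields $m^2\le(\beta-1)K^2\,m^\alpha I^{1-\alpha}$. As $m\ge r$ and $\alpha\le2$, it follows that

$$
r^{2-\alpha}I^{\alpha-1}\le(\beta-1)K^2 .
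$$

Raising this to the power $\beta-1=\frac1{\alpha-1}$, we get

$$
r^{\beta-2}\int_{r\le u\le N}u^\beta\,d\mu\le\big((\beta-1)K^2\big)^{\beta-1},
$$

which is also true when $\mu(A)=0$. Let $N\to\infty$, add the same bound for $-u$, and take the supremum over $r$. The result is

$$
K_\beta^{2\beta-2}\le2\big((\beta-1)K^2\big)^{\beta-1}\le\big(2(\beta-1)K^2\big)^{\beta-1},
$$

which completes the proof of (2.7).

**Part b).** The upper bound follows from (6.1) and (2.4). For the lower bound we use the standard perturbation argument, as in [B-Du, Lemma 9.1]. Put $u_N=u\,1_{\{|u|\le N\}}$ and $\xi=u_N-\int u_N\,d\mu$. For small $\varepsilon>0$, the function $f=1+\varepsilon\xi$ is a probability density. Since $\int u\,d\mu=0$ and $\xi$ is bounded, we have, by (4.3),

$$
\int u\,d\nu=\varepsilon\,\|u_N\|_2^2,\qquad T=\frac\alpha2\,\varepsilon^2\|\xi\|_2^2+o(\varepsilon^2).
$$

Letting $\varepsilon\to0$ in (2.5) and using $\|\xi\|_2\le\|u_N\|_2$, we obtain $\|u_N\|_2\le K\sqrt{\alpha/2}$. It remains to let $N\to\infty$. $\square$

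## 7. Remarks on the Constants

The following examples are not needed for the proofs. They show that, over all probability spaces, the constants in Theorem 2.2 are optimal and those in (2.7) are optimal up to absolute factors.

**Two-point spaces.** Let $\mu$ be uniform on $\{-1,1\}$, $f(x)=1+\varepsilon x$ and $w=1$. The total variation distance equals $\varepsilon$, while $T\sim\alpha\varepsilon^2/2$ as $\varepsilon\to0$. Hence $\sqrt{2/\alpha}$ cannot be decreased in (2.3). For $u(x)=x$ and $\alpha\le2$, the same densities give $K\ge\sqrt{2/\alpha}\ge1=K_\beta$.

For (2.4), take a set $A$ with $\mu(A)=\delta$, and put $w=1_A$ and $f=(1-1_A)/(1-\delta)$. Then the left-hand side equals $\delta$, while $\|w\|_2=\sqrt\delta$ and $T\sim\delta$ as $\delta\to0$.

**The Gaussian measure.** Let $\mu$ be the standard Gaussian measure on the line, $u(x)=x$ and $\beta\ge2$. The entropy inequality

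$$
\lambda\int u\,d\nu\le D+\log\int e^{\lambda u}d\mu=D+\frac{\lambda^2}2,\qquad\lambda\in\mathbb R,
$$

together with $D\le T$, gives $K\le\sqrt2$. On the other hand,

$$
\mu\{|u|\ge\sqrt\beta\}\ge\tfrac12\,e^{-(\sqrt\beta+1)^2/2}\ge e^{-\beta-2}\ge e^{-2(2\beta-2)}.
$$

Choosing $r=\sqrt\beta$ in (2.6), we find that $K_\beta\ge e^{-2}\sqrt\beta$. Thus the order $\beta^{-1/2}$ of the lower constant in (2.7) cannot be improved.
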